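# The Cost of Silent Words in Learning Meaning Before Syntax

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin and Becerra-Bonache proved that a cross-situational algorithm converges to a correct meaning function under six assumptions, and left its computational feasibility open. We study the problem of computing the meaning function from a finite sample that already satisfies all six. We prove that it is solvable in polynomial time if and only if uniquely satisfiable CNF formulas can be solved in polynomial time. Thus it is intractable unless NP = RP, even with two binary predicates, a known syntax, and a teacher who points at the denoted thing.

The obstacle is a kind of silent word that we call a particle, such as *of* in *to the left of*. We give algorithms whose running times are $2^k$ and $(a+1)^h$ up to polynomial factors, where situations have at most $k$ things, $a$ word classes are candidates to name a relation, and $h$ of these are particles. Under the randomized Exponential Time Hypothesis, the first exponent must be linear in $k$. Under the strong form of that hypothesis, and with no limit on the number of binary predicates, the second cannot be lowered to $(1-\epsilon)h$.

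## 1 Introduction

In 2008, Angluin and Becerra-Bonache proposed a model in which a learner acquires the meanings of words from utterances paired with the situations they describe [1]. Their algorithm first identifies the words for properties, by intersecting situations. It then uses those words to decide in what order the things in a situation could have been mentioned, and from this it identifies the words for relations. They proved that it converges under six assumptions. They also cautioned that the second step may examine every ordering of the things in a situation.

Much of the theory of cross-situational learning concerns the number of examples required [4, 15]. Systems that learn richer lexicons [14, 16], including a later one by Angluin and Becerra-Bonache [2], have been evaluated mainly by experiment. We ask about computation. Suppose that the examples seen so far are enough for the algorithm of [1] to give the right answer. Can some algorithm find that answer quickly?

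The closest earlier result is the observation in [1] that matching a known meaning to a situation is NP-hard. This does not settle our question, because a learner need not find matches. There are also NP-hardness results for fitting an automaton [7], a homomorphism [6] or a one-state transducer [12] to an arbitrary sample. In those settings, suitable conditions on the sample restore polynomial time [7, 11, 12]. We know of no earlier lower bound for samples that meet the conditions of [1].

The answer depends on a phenomenon visible in the English example of [1]. The words *to* and *of* contribute nothing to the meaning of *the circle to the left of the square*. Yet whenever they are heard, the relation "left of" is present, so intersecting situations does not distinguish them from *left* and *right*. We call such a class of words a particle.

We show that when the number of particles is bounded, the meaning function can be computed in polynomial time, however many things the situations contain. In general the problem is equivalent to solving a CNF formula that has exactly one satisfying assignment. Under the randomized exponential time hypotheses, the same reduction gives lower bounds for the exponents of our two algorithms. These are tight up to a constant factor for the number of things. They are asymptotically exact for the number of particles when the number of binary predicates is unrestricted.

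The lower bounds use a growing set of unary predicates, since for any fixed set the problem is solvable in polynomial time. The algorithms read the sixth assumption in the form used by the convergence proof of [1], as explained in Section 2.2.

We first recall the model and define the problem (Section 2). Next we give the algorithms (Section 3), and then the construction and the lower bounds (Section 4). We end with the consequences for the natural language samples of [1] and some open questions (Section 5).

## 2 Meanings and Conclusive Samples

We recall what we need from [1].

### 2.1 Meanings, matches and coverings

Let $W$, $P$ and $R$ be finite sets of words, unary predicates and binary predicates. Each $r\in R$ has a reversal $r^t$, and $R^t$ is the set of reversals. The **primary** version of both $r$ and $r^t$ is $r$, and a unary predicate is its own primary version.

A **meaning transducer** $M$ is a deterministic finite automaton that accepts a language $L(M)\subseteq W^*$ of **utterances** and outputs at most one predicate for each word it reads. We write $M(u)$ for its output on $u$. If the binary predicates in $M(u)$ are $q_1,\ldots,q_\ell$, they cut $M(u)$ into $\ell+1$ possibly empty **segments** of unary predicates, numbered from $0$.

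A **situation** $S$ is a finite set of atoms $p(t)$ and $r(t,t')$, whose arguments are called **things**. We treat $r^t(t',t)$ as another way of writing $r(t,t')$. A **match** of $u$ in $S$ is a sequence of distinct things $t_0,\ldots,t_\ell$ such that $t_j$ has every predicate of segment $j$, and $q_j(t_{j-1},t_j)\in S$ for $j\geq1$.

An **example** is a pair $(S,u)$ in which $u\in L(M)$ has exactly one match in $S$. Depending on the language, $u$ then denotes the first or the last thing of the match. In our constructions it denotes the first.

Let $g(u)$ be the subsequence of unary predicates of $M(u)$. A **covering** is a sequence of distinct things together with a division of $g(u)$ into consecutive, possibly empty intervals, one for each thing in order, such that each thing has every predicate in its interval. The thing **covers** the positions of its interval. (In [1], the sequence of things is called compatible with $g(u)$.) Every match gives a covering whose intervals are the segments.

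The set $possible(S,u)$ consists of those $q\in R\cup R^t$ for which some covering has a thing $t$ immediately before a thing $t'$ with $q(t,t')\in S$.

### 2.2 The assumptions

Two words belong to the same **class** if they occur in the same utterances of $L(M)$. Fix a finite sample of examples, and let $G$ be the set of predicates that occur in all of its situations. For a class $K$ occurring in the sample, let $C'(K)$ be the set of predicates outside $G$ that occur in the situation of every example containing $K$.

The following are the six assumptions of [1]. The last three concern only words and classes that occur in the sample.

**Assumption 1.** *The output for a word $w$ is a value $\gamma(w)\in P\cup R\cup R^t\cup\{\varepsilon\}$ that does not depend on the state.*

A word with output $\varepsilon$ is **silent**. We write $\gamma(K)$ for the set of nonempty outputs of the words in $K$.

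**Assumption 2.** *Each class has at most one word that is not silent. Changing which word of each class carries its output leaves $M(u)$ unchanged for all $u\in L(M)$.*

**Assumption 3.** *The predicates common to all $M(u)$, for $u\in L(M)$ containing $K$, are exactly those of $\gamma(K)$.*

**Assumption 4.** *Two words occur in the same utterances of the sample if and only if they are in the same class.*

**Assumption 5.** *After every predicate is replaced by its primary version, the predicates common to all $M(u)$, for $u\in L(M)$ containing $K$, are exactly those of $C'(K)$.*

**Assumption 6.** *If $\gamma(K)$ contains no unary predicate, then for each $q\in R\cup R^t$ outside $G\cup\gamma(K)$, some example $(S,u)$ containing $K$ has $q\notin possible(S,u)$.*

The printed form of Assumption 6 does not require the example to contain $K$. The convergence proof in [1] uses this requirement, and so do our algorithms. Our lower bounds hold under either reading, because the samples we construct satisfy the stronger one.

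A sample is **conclusive** for $M$ if all six assumptions hold. On such a sample the algorithm of [1] has converged to a correct answer. The **lexicon problem** is the following: given a sample that is conclusive for an unknown $M$, find $\gamma(K)$ for every class $K$ occurring in it. We write $N$ for the total length of the sample and $k$ for the largest number of things in one of its situations.

## 3 Strategies for Finding the Lexicon

Call a class $K$ a **candidate** if $C'(K)$ is nonempty and contains no unary predicate. A **particle** is a candidate with $\gamma(K)=\emptyset$. Let $a$ be the number of candidates and $h$ the number of particles. In the English sample of [1], the candidates are $\{above\}$, $\{left\}$, $\{right\}$ and $\{to,of\}$, and the last is the only particle.

Our first lemma restates the analysis of [1].

**Lemma 1.** *Given a conclusive sample, one can compute in polynomial time the classes, the candidates, the value $\gamma(K)$ for every other class, and $g(u)$ for every example. For a candidate $K$,*
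$$\gamma(K)=\bigcap\{possible(S,u): (S,u)\text{ is an example containing }K\}-G. \tag{1}$$

*Proof.* Assumption 4 gives the classes. By Assumptions 3 and 5, $C'(K)$ has the same unary predicates as $\gamma(K)$, and it contains the primary version of any binary predicate in $\gamma(K)$. Since $|\gamma(K)|\leq1$, this determines $\gamma(K)$ unless $K$ is a candidate. Choose a representative word in each class. By Assumption 2 we may suppose that the representatives carry the outputs, and this determines $g(u)$.

Let $K$ be a candidate. If $q\in\gamma(K)$, the match of each example containing $K$ shows that $q$ is possible in that example. Also $q\notin G$, because either $q\in C'(K)$ or $q$ is a reversal. The opposite inclusion in (1) is Assumption 6. □

We keep these representatives for the rest of the section.

### 3.1 Searching over sets of things

The search over orderings can be replaced by a search over subsets, as in the method of Held and Karp [8].

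**Lemma 2.** *Given $S$ and $g(u)$, the set $possible(S,u)$ can be computed in time $2^kN^{O(1)}$. For fixed $P$ it can be computed in polynomial time.*

*Proof.* For a thing $t$, let $step_t(i)$ be the largest $j\geq i$ such that $t$ has the predicates at positions $i+1,\ldots,j$ of $g(u)$. This function is nondecreasing in $i$. Hence, for a given order of things, the longest prefix is covered by letting each thing cover as much as it can.

To test whether $t$ can come immediately before a different thing $t'$, join them into one item with step function $step_{t'}\circ step_t$. Every other thing is an item by itself. The longest prefix that a set $T$ of items can cover has length $F(T)$, where
$$F(\emptyset)=0,\qquad F(T)=\max_{v\in T}step_v(F(T-\{v\})).$$
Unused things can be appended to a covering with empty intervals. So the test succeeds exactly when $F$ equals $|g(u)|$ on the set of all items. We perform it for every ordered pair of distinct things.

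Single things with the same unary predicates are interchangeable. It therefore suffices to record how many of each kind are in $T$, and whether the joined item is in $T$. This leaves at most $2(k+1)^{2^{|P|}}$ cases. □

### 3.2 Searching over sets of particles

If the particles were known, the segments would be known, and things could be assigned to segments by bipartite matching. We show that a guess at the particles can be checked in the same way.

Let $H$ be a set of candidates. Cut each utterance at every occurrence of the representative of a candidate outside $H$. An **$H$-placement** for an example assigns distinct things to the resulting pieces, so that each thing has all the unary predicates contributed by its piece. Binary atoms play no part in this definition.

For a candidate $K\notin H$, let $F_H(K)$ consist of the predicates $q\in(R\cup R^t)-G$ with the following property: every example $(S,u)$ containing $K$ has an $H$-placement that assigns some two consecutive pieces to things $t,t'$ with $q(t,t')\in S$. Call $H$ **certified** if $F_H(K)\neq\emptyset$ for every candidate $K\notin H$.

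**Lemma 3.** *The sets $F_H(K)$ can be computed in polynomial time. In a conclusive sample, the set $H^*$ of particles is certified and is contained in every certified set. Moreover, $F_{H^*}(K)=\gamma(K)$ for each candidate $K\notin H^*$.*

*Proof.* For each example, try every assignment of two distinct things to two consecutive pieces. Deciding whether it extends to an $H$-placement is a bipartite matching problem. This proves the first statement.

For any $H$, an $H$-placement is a covering. By (1), it follows that $F_H(K)\subseteq\gamma(K)$. So no particle can lie outside a certified set.

When $H=H^*$, the pieces correspond to the true segments, and the match of each example is a placement. For $K\notin H^*$, these placements witness that the predicate in $\gamma(K)$ belongs to $F_{H^*}(K)$. □

Let **USAT** be the problem of finding the satisfying assignment of a CNF formula that is promised to have exactly one. For this problem and for the lexicon problem, an algorithm given an input outside the promise is stopped when its time bound expires. Randomized algorithms must succeed with probability at least $2/3$.

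**Theorem 4.** *The lexicon problem can be solved*

1. *in time $2^kN^{O(1)}$, and in polynomial time if $P$ is fixed;*
2. *in time $(a+1)^hN^{O(1)}$, without knowing $h$ in advance;*
3. *in deterministic (respectively, randomized) polynomial time, if USAT can.*

*Proof.* Part 1 follows from Lemmas 1 and 2. For part 2, try the sets $H$ in order of increasing size. By Lemma 3, the first certified set is $H^*$, and it gives all the remaining values of $\gamma$. At most $\sum_{j\leq h}\binom aj\leq(a+1)^h$ sets are tried.

For part 3, for each $j=0,\ldots,a$, construct a polynomial-size circuit that tests whether $H$ is certified and has size $j$. Convert it to CNF with one new variable for each gate, which preserves the number of solutions. There is no solution for $j<h$, and there is exactly one for $j=h$. Run the USAT algorithm on these formulas in order, checking each answer. If the run for $j=h$ succeeds, the first valid answer is $H^*$. □

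## 4 The Lower Bounds

Let $s_d$ be the infimum of the numbers $\delta$ for which satisfiability of $d$-CNF formulas with $n$ variables can be decided in randomized time $O(2^{\delta n})$. The randomized **Exponential Time Hypothesis** (ETH) states that $s_3>0$. Its **strong** form (SETH) states that $s_d\to1$; see [5, 9]. This section proves the following converse to Theorem 4.

**Theorem 5.** *The following hold even if the learner is also given an automaton for $L(M)$ and the thing denoted in each example.*

1. *If the lexicon problem with $|R|=2$ can be solved in deterministic (respectively, randomized) polynomial time, then so can USAT, and hence NP = RP.*
2. *Under randomized ETH, there is an $\epsilon>0$ such that the lexicon problem with $|R|=2$ cannot be solved in randomized time $2^{\epsilon k}N^{O(1)}$.*
3. *Under randomized SETH, the lexicon problem cannot be solved in randomized time $(a+1)^{\beta h}N^{O(1)}$ for any $\beta<1$. When restricted to $|R|=2$, it cannot be solved in this time for any $\beta<1/2$.*

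The construction starts from a simple ambiguity. Consider the phrase *red $w$ triangle*. If $w$ is silent, the phrase needs one thing, a red triangle. If $w$ means "above", it needs two things, a red one above a triangle. Because a match uses distinct things, the choice determines which things remain available for the rest of the utterance.

Covering points on a line by intervals of distinct colors is known to be NP-hard [3], and coverings in our sense are closely related. Here we need more than the hardness of finding a covering. Without knowing the solution of a formula, we must build a sample in which every utterance has a unique match and all six assumptions hold for the lexicon that encodes that solution.

### 4.1 Things and pools

Let $\varphi$ be a CNF formula in which every variable occurs and no clause is empty. A formula that fails these conditions cannot have exactly one solution, and we discard it.

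Divide the variables into $b$ nonempty groups; this device is borrowed from Pătraşcu and Williams [13]. Let $X_i$ be the set of truth assignments to group $i$, and let $X$ be the disjoint union of the $X_i$. An **occurrence** of $x\in X_i$ is a pair $(x,j)$ such that clause $j$ mentions a variable of group $i$. The occurrences of each $x$ are ordered by $j$. Let $\nu$ be the total number of occurrences.

For each occurrence $o$, create three things $A_o,B_o,D_o$ and two unary predicates $\lambda_o,\mu_o$. The predicate $\lambda_o$ holds exactly of $A_o$ and $D_o$. The predicate $\mu_o$ holds exactly of $B_o$ and $D_o$.

Partition these $3\nu$ things into **pools**, each with a positive **quota**, as in Table 1.

| pool | members | quota |
|---|---|---|
| entry pool of group $i$ | $D_o$, for $o$ the first occurrence of an element of $X_i$ | $\lvert X_i\rvert-1$ |
| link pool of consecutive occurrences $o,o'$ of one element | $A_o$ and $D_{o'}$ | $1$ |
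| exit pool of group $i$ | $A_o$, for $o$ the last occurrence of an element of $X_i$ | $1$ |
| pool of clause $j$ | all $B_{(x,j)}$ | the number of groups that clause $j$ mentions |

*Table 1: The pools*

In the pool of clause $j$, the thing $B_{(x,j)}$ is a **leader** if $x$ makes some literal of that clause true. In the other pools, every member is a leader. Order each pool linearly with its leaders first, and give each member $t$ a new **companion** thing $t^*$.

For each pool $Q$, create unary predicates $mem_Q$, $lead_Q$ and $com_Q$. They hold exactly of its members, its leaders and their pool's companions, respectively: thus $com_Q$ holds of $t^*$ for every $t\in Q$.

### 4.2 Words

For each unary or binary predicate $q$, including reversals, there is a **plain word** $[q]$ with output $q$. There are also **hidden words**. Each hidden word $w$ has an element $x(w)\in X$ and a relation $r(w)\in R$.

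A **spelling** consists of a relation $\kappa\in R$ and, for each $x\in X$, a hidden word $w_x$ whose element is $x$. It **tests** $w_x$ if $r(w_x)$ differs from $\kappa$ and from $r(w_{x'})$ for all $x'\neq x$. We require that every hidden word be tested by some spelling. Two vocabularies with this property will be used.

* In the **first vocabulary**, $R=\{ab,le\}$ and there is a hidden word $(x,r)$ for each $x\in X$ and $r\in R$. To test $(x,r)$, use the other relation for $\kappa$ and for the words of all other elements.
* In the **second vocabulary**, each $x\in X$ has one hidden word with a relation of its own. One further relation serves as $\kappa$.

Suppose that $\varphi$ has exactly one satisfying assignment $\alpha$. Call $x\in X_i$ **chosen** if it is the restriction of $\alpha$ to group $i$. For hidden words, define
$$\gamma(w)=\begin{cases}\varepsilon&\text{if }x(w)\text{ is chosen},\\ r(w)&\text{otherwise.}\end{cases}$$
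The examples below are constructed without reference to $\alpha$. Lemmas 6 through 9 assume that $\alpha$ exists and is unique.

### 4.3 The long examples

Fix a spelling. The **phrase** of an occurrence $o$ of $x$ is
$$[\lambda_o]\;w_x\;[\mu_o].$$
The phrase of a pool $Q$ with quota $c$ is
$$[lead_Q]\;\bigl([mem_Q][\kappa][com_Q][\kappa]\bigr)^{c-1}\;[mem_Q][\kappa][com_Q].$$
List all these phrases as $V_1,\ldots,V_y$, and write $R=\{r_1,\ldots,r_e\}$. Create **anchor** things $Z_0,\ldots,Z_{y+e}$, and unary predicates $z_0,\ldots,z_{y+e}$, where $z_i$ holds only of $Z_i$.

The **forward** example takes $q_i=r_i$ for all $i$, and the **backward** example takes $q_i=r_i^t$. In both, the utterance is
$$[z_0]\;\prod_{i=1}^{y}\bigl([\kappa]\,V_i\,[\kappa][z_i]\bigr)\;\prod_{i=1}^{e}\bigl([q_i][z_{y+i}]\bigr),$$
where products denote concatenation. The situation has the unary atoms already described and the following binary atoms:

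* $r(A_o,B_o)$ with $r=r(w_x)$, for each occurrence $o$ of each $x$;
* $\kappa(t,t^*)$ for each pool member $t$, and $\kappa(t^*,t')$ whenever $t$ precedes $t'$ in the order of their pool;
* $\kappa(Z,t)$ and $\kappa(t,Z)$ for each anchor $Z$ and each thing $t$ that is not an anchor;
* $q_i(Z_{y+i-1},Z_{y+i})$ for $1\leq i\leq e$.

In any covering, $Z_i$ covers the position of $z_i$. Hence the interval of every other thing is empty or lies within a single phrase. Say that a pool member is **away** if it covers a position in the phrase of its pool. A thing that is away covers nothing in the phrase of its occurrence.

**Lemma 6.** *Consider any covering of a long example, and let $o$ be an occurrence of $x$. If $x$ is not chosen, then $A_o$ covers $\lambda_o$, $B_o$ covers $\mu_o$, and $D_o$ is away. If $x$ is chosen, then $D_o$ covers both positions, and $A_o$ and $B_o$ are away.*

*Proof.* In the phrase of a pool $Q$, the positions labelled $mem_Q$ are separated by positions that no member can cover. So the number of members that are away is at least the quota. The position labelled $lead_Q$ ensures that one of them is a leader.

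Call an occurrence $o$ *split* if $D_o$ is away. In that case $A_o$ must cover $\lambda_o$ and $B_o$ must cover $\mu_o$, so neither is away. If $o'$ is the next occurrence of the same element, the link pool then forces $D_{o'}$ to be away. Thus if the first occurrence of an element is split, all its occurrences are split.

By the entry pool, this holds for all but at most one element of $X_i$. By the exit pool, some $x_i\in X_i$ has $A_o$ away for its last occurrence $o$, which is therefore not split. Hence all occurrences of all elements of $X_i-\{x_i\}$ are split.

In the pool of clause $j$, only the things $B_{(x_i,j)}$ can now be away. Their number equals the quota, so all of them are away, and one is a leader. It follows that $x_1,\ldots,x_b$ together satisfy every clause. Since $\alpha$ is unique, they are the chosen elements. This proves the claim for elements that are not chosen.

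For every occurrence $o$ of $x_i$, we have shown that $B_o$ is away. So $D_o$ covers $\mu_o$ and is not away. The link pools then force $A_o$ to be away for every occurrence of $x_i$ except the last, for which we know it already. Therefore $D_o$ also covers $\lambda_o$. □

**Lemma 7.** *The utterance of a long example has exactly one match in its situation.*

*Proof.* Assign each anchor to its own segment. In the phrase of an occurrence $o$, use $D_o$ if its element is chosen, and use $A_o,B_o$ otherwise. By Table 1, the number of unused members of each pool equals its quota. Put them in the phrase of their pool in increasing order, each followed by its companion.

In a clause pool, one of these members is a leader, because $\alpha$ satisfies the clause. Since leaders come first in the order, the first member in every pool phrase is a leader. The things used are distinct, and all the required binary atoms are present. So this is a match.

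Conversely, any match gives a covering. The anchors are forced, and Lemma 6 determines the things in each occurrence phrase and the set of members in each pool phrase. The only $\kappa$-atom from a member $t$ to a companion leads to $t^*$. The only $\kappa$-atoms from $t^*$ to members lead to later members of the same pool. So the companions and the order within each pool phrase are forced as well. □

**Lemma 8.** *Suppose the spelling tests $w$, and let $r=r(w)$. Then $r^t$ is not possible in the forward example. If $w$ is silent, then $r$ is not possible in the backward example.*

*Proof.* Because the spelling tests $w$, the only $r$-atoms are one atom between consecutive anchors and the atoms $r(A_o,B_o)$ for occurrences $o$ of $x(w)$. The anchors appear in increasing order in every covering. So their atom can contribute only $r$ in the forward example, and only $r^t$ in the backward example.

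If $w$ is not silent, Lemma 6 puts $A_o$ before $B_o$ in every covering, so their atom cannot contribute $r^t$. If $w$ is silent, then $A_o$ and $B_o$ are away in two different pools. An anchor lies between them in every covering, so their atom contributes nothing. □

### 4.4 The sample

For each hidden word, take the forward and backward examples of a spelling that tests it. Add two unary predicates $tr$ and $sq$, and the short examples of Table 2.

| for each | utterance | situation |
|---|---|---|
| $p\in P$ | $[p]$ | $\{p(t_1)\}$ |
| $q\in R\cup R^t$ | $[q]$ | $\{q(t_1,t_2)\}$ |
| $q\in R\cup R^t$ | $[tr][q][sq]$ | $\{tr(t_1),q(t_1,t_2),sq(t_2)\}$ |
| hidden $w$ with $r=r(w)$, and $p\in\{tr,sq\}$ | $[p]\,w\,[r]$ | $\{p(t_1),r(t_1,t_2),r(t_2,t_3)\}$ |

*Table 2: The short examples*

Let $M$ be the prefix-tree automaton, completed by a dead state, that accepts exactly the utterances of the sample. Give it the output function $\gamma$.

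**Lemma 9.** *The sample is conclusive for $M$. Its candidates are the hidden words and the plain words for binary predicates, each in a class by itself. Its particles are the silent hidden words.*

*Proof.* The long examples have unique matches by Lemma 7. So do the short ones. In the last row of Table 2, the match is $t_1,t_2$ if $w$ is silent and $t_1,t_2,t_3$ otherwise.

Assumption 1 holds by definition. Each plain word is an utterance by itself, and each hidden word occurs in an utterance with no other hidden word. So all classes are singletons, and Assumption 2 holds. Assumption 4 holds because the sample contains every utterance of $L(M)$. The first row of Table 2 gives $G=\emptyset$.

Consider a plain word $[q]$. Every utterance containing it has $q$ in its output, and the primary version of $q$ occurs in the accompanying situation. Its one-word example excludes all other predicates. This gives Assumptions 3 and 5 for $[q]$. If $q$ is binary, the example in the third row has $possible=\{q\}$, which gives Assumption 6.

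Now consider a hidden word $w$ with $r=r(w)$. Its two short examples exclude every predicate except $r$, both from the common predicates of the outputs and from those of the situations. Every utterance containing $w$ also contains $[r]$ or $[r^t]$. Hence both sets in Assumption 5 equal $\{r\}$.

If $w$ is not silent, then $r$ is in the output of every utterance containing it. If $w$ is silent, then $r$ is absent from the output of the backward example that tests it, although $r^t$ is present. This gives Assumption 3.

Finally, the short examples of $w$ exclude every binary predicate other than $r$ and $r^t$ from $possible$. Lemma 8 excludes $r^t$, and also excludes $r$ when $w$ is silent. This gives Assumption 6. The description of the candidates and particles follows from the values of $C'$ just found. □

### 4.5 Proof of the lower bounds

We use three published results.

* If USAT has a randomized polynomial-time algorithm, then NP = RP [17].
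* Define $\sigma_d$ in the same way as $s_d$, but for formulas promised to have at most one solution. Then $\sigma_3=0$ implies $s_3=0$, and $\lim\sigma_d=\lim s_d$ [5].
* For each $\delta>0$ there is a constant $C_\delta$ such that a 3-CNF formula with $n$ variables can be rewritten, in time $2^{\delta n}n^{O(1)}$, as an equivalent disjunction of at most $2^{\delta n}$ formulas in 3-CNF on the same variables, each with at most $C_\delta n$ clauses [10].

*Proof of Theorem 5.* With either vocabulary, the sample and the automaton for $L(M)$ can be constructed from $\varphi$ in time polynomial in $\nu$ and the length of $\varphi$. The denoted thing is always $t_1$ or $Z_0$, so it can be supplied too. If $\varphi$ has a unique solution, the sample is conclusive by Lemma 9, and its silent words reveal that solution. There are at most $3\nu$ pools, so $y\leq4\nu$ and
$$k\leq 6\nu+(y+|R|+1)\leq10\nu+|R|+1.$$

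For part 1, put each variable in a group by itself and use the first vocabulary. Then $\nu$ is linear in the length of $\varphi$, and we have a polynomial-time reduction from USAT.

For part 2, use the same choices. A 3-CNF formula with $m$ clauses has $\nu\leq6m$, so $k\leq60m+3$. Suppose that the stated running time is attainable for every $\epsilon>0$, and fix $\delta>0$. Given a 3-CNF formula with at most one solution, rewrite it as a disjunction as above. Each disjunct has at most one solution, and if the formula is satisfiable, some disjunct has exactly one.

Apply the reduction to each disjunct, run the algorithm for $\epsilon=\delta/(60C_\delta)$, and check the resulting assignments. This decides satisfiability in randomized time $2^{2\delta n}n^{O(1)}$. Since $\delta$ was arbitrary, $\sigma_3=0$. Hence $s_3=0$, contrary to ETH.

For part 3, suppose there is an algorithm with running time $O((a+1)^{\beta h}N^C)$, where we may assume $0\leq\beta<1$. Given a $d$-CNF formula with $n$ variables and at most one solution, use a constant number $b$ of groups, each of size at most $\lceil n/b\rceil$. Then $|X|\leq2b\,2^{n/b}$ and $\nu\leq m|X|$, where $m=n^{O(d)}$ after repeated clauses are removed.

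With the second vocabulary, Lemma 9 gives $a=3|X|+2$ and $h=b$. Constructing the sample, running the algorithm and checking its answer therefore take time
$$2^{(\beta+C_1/b)n}\,n^{O(1)}.$$
Here $C_1$ depends only on $C$, while the polynomial factor may depend on $b$ and $d$. Choose $b$ so that $\beta+C_1/b<1$. This one number bounds $\sigma_d$ for every $d$, contrary to SETH.

With the first vocabulary, $a=2|X|+4$ and $h=2b$. The same calculation applies with $2\beta$ in place of $\beta$, and proves the statement for $|R|=2$. □

The construction also rules out lexicons that are only partly correct.

**Corollary 10.** *Let $0<\epsilon\leq1/2$. Unless NP = RP, no randomized polynomial-time algorithm outputs the correct value of $\gamma(K)$ for a fraction $1/2+\epsilon$ of the classes in every conclusive sample, even when $|R|=2$.*

*Proof.* Start with the sample from part 1, and let it have $n_0$ words. Fix a variable. For each of the two elements of $X$ that assign it a value, add $c$ new hidden words with that element and the relation $le$, where $c=\lfloor n_0/(2\epsilon)\rfloor+1$. Each new word is tested by a spelling as before, so Lemma 9 applies to the enlarged sample.

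The two values of the variable give lexicons that disagree on all $2c$ new words. A successful run is correct on at least $(1/2+\epsilon)2c-n_0>c$ of them, so a majority vote among these words gives the value of the variable. Repeating to reduce the error, and doing this for every variable, solves USAT in randomized polynomial time. □

## 5 Discussion and Future Work

Theorems 4 and 5 show that the lexicon problem is solvable in polynomial time exactly when USAT is. The difficulty does not come from rare evidence. The sample in part 1 of Theorem 5 has polynomially many examples, so a teacher drawing uniformly from it supplies all of them in polynomial expected time. Nor does the difficulty depend on how the hypothesis is represented, since the meanings of the three-word utterances in Table 2 already reveal the solution of the formula.

Angluin and Becerra-Bonache suggested controlling the cost of learning by limiting the number of things a learner attends to. Our results quantify that suggestion: under randomized ETH, the worst-case cost is $2^{\Theta(k)}$ up to polynomial factors. They also show that having few particles is enough, with no limit on attention.

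Eight of the language samples in [1] are reported there to satisfy the assumptions after convergence. Of these, the Directions, Hebrew, Hindi and Turkish samples have no particle. The other four have one each: *to*/*of* in English, *bian* in Mandarin, *c*/*ot* in Russian and *a*/*la* in Spanish. For conclusive samples with so few particles, the algorithm of Section 3.2 remains polynomial as the vocabulary and the situations grow.

Our hard samples are artificial, and the lower bounds concern the worst case under Assumptions 1 through 6. They do not exclude efficient learning from a teacher who meets stronger conditions. We have not determined whether the base $2$ in $2^k$ can be lowered. For two binary predicates, the best coefficient of $h$ in the exponent lies between $1/2$ and $1$ under randomized SETH, and its exact value remains open.
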